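# Sharp Super-Convergence in Sobolev Norms under Local Conditions on the Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\sigma$ be any activation function that is smooth and non-polynomial on some interval. We prove that fully-connected $\sigma$-networks of width $O(N)$ and depth $O(L)$ approximate the unit balls of $W^{s,q}$ and $B^s_{q,\infty}$ on $[0,1]^d$ with $W^{m,p}$-error $O((N^2L^2\log N)^{-(s-m)/d})$, whenever the embedding into $W^{m,p}$ is compact. The same rate holds for $\mathrm{ReLU}^k$, $k\ge2$, and for every activation in the super-convergence theorem of Yang and He. That theorem treats $q=\infty$ and needs width $N\log N$ and depth $L\log L$ to reach the larger error $(N^2L^2)^{-(s-m)/d}$. For polynomial activations we obtain $(N^2L^2)^{-(s-m)/d}$ with no logarithmic loss, provided $L\ge\log_2N$. Lower bounds for rational and polynomial activations show that both rates are optimal up to constants, jointly in width and depth.

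## 1 Introduction

Neural network solvers for partial differential equations minimize losses that contain derivatives of the network. For a second-order elliptic problem, the excess energy in the Deep Ritz method (E and Yu, 2018) is comparable to the squared $H^1$ error. The residual of a physics-informed network (Raissi et al., 2019) is controlled by the $H^2$ error. One therefore needs approximation rates in Sobolev norms.

On $\Omega=[0,1]^d$, a method with $W$ continuously selected parameters cannot approximate functions of smoothness $s$ in a norm of order $m$ faster than $W^{-(s-m)/d}$ (DeVore et al., 1989). Deep networks can double this exponent, which is known as *super-convergence*. For general activations, Yang and He (2025) proved that, for an integer $s>m$, networks of width $O(N\log N)$ and depth $O(L\log L)$ satisfy

$$\|f-\phi\|_{W^{m,\infty}(\Omega)}\le C\|f\|_{W^{s,\infty}(\Omega)}(N^2L^2)^{-(s-m)/d}. \tag{1}$$

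Their proof requires networks of fixed size that imitate ReLU and its powers. They secure this by a local nonlinearity condition together with a global decay condition.

This leaves three questions. Does the global shape of the activation matter? What is the exact rate? Does it persist when the derivatives of $f$ are only in $L^q$, as happens for solutions with singularities?

Local information about a smooth activation lets us imitate polynomials, but in general it does not let us imitate ReLU at fixed size. A nonconstant polynomial network is nowhere locally constant, and it can be doubly exponentially large between the cells of a grid. We show that polynomial networks nevertheless reach the optimal rate, with control of all derivatives up to order $m$.

Fix an integer $m\ge0$. Any **one** of the following conditions will suffice.

**Condition 1 (Local: non-polynomial behavior).** On some open interval, $\sigma$ is $C^\infty$ and is not a polynomial.

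**Condition 2 (Local: a knot).** There are $a\in\mathbb R$, $\delta>0$ and distinct polynomials $P_\pm$ such that $\sigma=P_-$ on $(a-\delta,a]$ and $\sigma=P_+$ on $[a,a+\delta)$. If $m\ge2$, one of $P_\pm$ has degree at least two.

**Condition 3 (Emulation of a power of ReLU).** There are integers $k\ge m+1$, $N_0$ and $L_0$ such that, on every bounded interval, $\mathrm{ReLU}^k$ is a $W^{m,\infty}$-limit of $\sigma$-networks of width $N_0$ and depth $L_0$.

Each of the two alternative hypotheses of Yang and He implies Condition 3; see Appendix A. Throughout, we assume

$$1\le p,q\le\infty,\qquad s-m>d\,(1/q-1/p)_+ . \tag{2}$$

We state the results for the Besov space $B^s_{q,\infty}(\Omega)$, into which $W^{s,q}(\Omega)$ embeds continuously.

**Theorem 1.** *Assume (2), and let $\sigma$ satisfy Condition 1, 2 or 3. For every $f\in B^s_{q,\infty}(\Omega)$ and all integers $N\ge2$, $L\ge1$, there is a $\sigma$-network $\phi$ of width $CN$ and depth $CL$ such that*

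$$\|f-\phi\|_{W^{m,p}(\Omega)}\le C\|f\|_{B^s_{q,\infty}(\Omega)}\,(N^2L^2\log N)^{-(s-m)/d}.$$

*The constant $C$ is independent of $f$, $N$ and $L$.*

At equal width and depth, this improves (1) by the factor $(\log^3N\,\log^2L)^{(s-m)/d}$. It also removes the global condition and covers the whole range of compact embeddings. Local nonlinearity alone gives almost as much.

**Theorem 2.** *Assume (2), and let $\sigma$ be $C^{\max\{m,2\}}$ and non-affine on some open interval. If $m=0$, it is enough that $\sigma''(a)$ exists and is nonzero at one point $a$. Then, for $L\ge\log_2N$, the conclusion of Theorem 1 holds with $N^2L^2$ in place of $N^2L^2\log N$.*

Neither rate can be improved under these hypotheses.

**Theorem 3.** *Let $s>m$, $N\ge2$ and $L\ge1$. Let $\sigma$ be continuous on $\mathbb R$ and of one of the following types, with finitely many pieces:*

$$\mathcal V=\begin{cases}
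N^2L^2\log N,&\sigma\text{ rational},\\
\min\{N^2L^2,\ k^{dL}\},&\sigma\text{ a polynomial of degree }k\ge2,\\
N^2L^2\log(NL),&\sigma\text{ piecewise affine},\\
N^2L^2\min\{N,\ L\log N\},&\sigma\text{ piecewise rational}.
\end{cases}$$

*There is an $f$ in the unit ball of $B^s_{\infty,\infty}(\Omega)$, and of $W^{s,\infty}(\Omega)$ if $s$ is an integer, such that every $\sigma$-network $\phi\in W^{m,1}(\Omega)$ of width $N$ and depth $L$ satisfies*

$$\|f-\phi\|_{W^{m,1}(\Omega)}\ge c\,\mathcal V^{-(s-m)/d}.$$

*Here $c>0$ is independent of $N$ and $L$.*

Thus Theorem 1 gives the exact order, for all sufficiently large widths and depths, for a rational activation such as $1/(1+x^2)$. For $\mathrm{ReLU}^k$ and Softsign it is exact when either the width or the depth is held fixed. Theorem 2 is exact for polynomials, and the term $k^{dL}$ shows that it needs depth of order at least $\log N$.

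The proof writes an approximation of $f$ as a combination of $O(\log^2(NL))$ sums of B-splines with coefficients in $\{0,1\}$. Evaluating one such sum is a membership query for a set of grid points. We reduce this query to a bounded number of prefix counts in bit strings, and we compute prefix counts by iterating a polynomial. The costs of the sums decay geometrically away from one critical scale, so no logarithm is lost.

Section 2 discusses examples and earlier work, and Section 3 collects the tools. Section 4 contains the polynomial construction. Section 5 treats $\mathrm{ReLU}^k$ and Conditions 2 and 3. Section 6 proves Theorem 3.

## 2 Further Discussions

### 2.1 Activation functions satisfying the conditions

Suppose that $\sigma$ is continuous, is $C^\infty$ outside a finite set, and is not a polynomial. Either one of its pieces is non-polynomial, or it is piecewise polynomial and has a knot. Hence Theorem 1 applies unless $\sigma$ is piecewise affine and $m\ge2$. This exception is necessary, since a piecewise affine function in $W^{2,1}(\Omega)$ is affine.

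| Activation | Orders in Yang and He (2025) | Orders here | Obtained from |
|---|---|---|---|
| Sigmoid, Tanh, arctan, Softplus, SiLU, Mish, GELU | all $m$ | all $m$ | Condition 1 |
| Softsign, ELU, CELU, SELU | $m\le1$ or $m\le2$ | all $m$ | Condition 1 |
| Non-polynomial rational functions | not covered | all $m$ | Condition 1 |
| $\mathrm{ReLU}^k$, $k\ge2$ | $m=k-1$ | all $m$ | Condition 2 |
| ReLU, LeakyReLU, HardTanh, HardSigmoid | $m\le1$ | $m\le1$ | Condition 2 |
| Polynomials of degree at least 2 | not covered | all $m$ | Theorem 2 |

*Table 1: Admissible orders $m$ of the error norm.*

The global regularity of $\sigma$ therefore need not limit $m$. Under Condition 1, all pre-activations of our networks stay in the interval where $\sigma$ is smooth. For $\mathrm{ReLU}^k$ with $k\ge2$, the network represents a spline of high order exactly.

### 2.2 Related Work

Super-convergence rests on the bit extraction of Bartlett et al. (1998) and was established for ReLU networks by Yarotsky (2018). Yarotsky and Zhevnerchuk (2020) and Lu et al. (2021) extended it to higher smoothness. Shen et al. (2022) obtained $(N^2L^2\log N)^{-s/d}$ for Hölder exponents $s\le1$. For Sobolev and Besov classes with $L^p$ error, Siegel (2023) proved the rate $L^{-2s/d}$ at fixed width, and Yunfei Yang (2024) proved $(NL)^{-2s/d}$. Our quantization of a multiscale expansion follows these last two papers, but our encoding of sparse coefficients is different. Zhang et al. (2024) transfer uniform ReLU estimates to many other activations.

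A recent preprint of Nagler (2026) concerns optimal ReLU approximation of smooth functions. We have not been able to compare its precise statements with ours. We therefore claim no priority in the case $m=0$ for ReLU or for activations that emulate it. Our contribution concerns $m\ge1$ and, for every $m$, activations about which only local information is available.

For Sobolev error norms, the predecessors of Yang and He (2025) include Hon and Yang (2022) and Yang et al. (2023a,b). These papers use ReLU and its square and lose logarithmic factors. Liu et al. (2026) study smooth activations at constant depth with controlled parameters. Specially designed activations give arbitrary accuracy at fixed size (Maiorov and Pinkus, 1999; Li et al., 2026), so lower bounds must restrict $\sigma$.

The closest result under a local hypothesis is Theorem 5.1 of Yarotsky and Zhevnerchuk (2020). For an activation with one point of nonzero curvature, it gives uniform error $W^{-\lambda}$ on Hölder balls for every $\lambda<2s/d$, with $W$ weights. Theorem 2 at fixed width attains the endpoint $\lambda=2s/d$ under the same hypothesis. The idea of extracting bits with a polynomial dynamical system is taken from their paper. A related square-root saving for arithmetic circuits is due to Turán and Vatan (1997).

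We also use the polynomial evaluation scheme of Paterson and Stockmeyer (1973) and a classical iteration for the sign function (Kenney and Laub, 1991). The navigation of a tree by prefix counts is due to Jacobson (1989).

## 3 Preliminaries

We use the following notation.

**1.** We write $[n]=\{0,\dots,n-1\}$, $x_+=\max\{x,0\}$ and $\Delta_\varepsilon g(x)=g(x+\varepsilon)-g(x)$. Vectors are bold. The $h$-th binary digit of an integer $i\ge0$ is $\mathrm{bit}_h(i)$, and $g^{\circ l}$ is the $l$-fold iterate of $g$.

**2.** Constants $C$ may change from line to line. They depend only on $d,m,s,p,q,\sigma$ and on the fixed auxiliary integers $A,D,r$ introduced below.

**3.** A $\sigma$-network alternates affine maps with coordinatewise applications of $\sigma$, and ends with an affine map. It has width $N$ and depth $L$ if it has at most $L$ hidden layers, each with at most $N$ neurons. The weights are arbitrary real numbers.

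**4.** In a *polynomial network*, each neuron has its own nonconstant polynomial activation. The width of a layer is the *sum of the degrees* of its neurons. The identity and the product $xy=((x+y)^2-(x-y)^2)/4$ each take one layer of bounded width.

**5.** Suppose that the identity takes one layer of bounded width. Consider networks with $O(1)$ common inputs, widths $N_i$ and depths $L_i$. A linear combination of them can be computed *in parallel*, with width $C\sum N_i$ and depth $\max L_i$. By carrying the inputs and a running sum, it can also be computed *in series*, with width $\max N_i+C$ and depth $\sum L_i$.

On a cube we identify $W^{m,\infty}$ with $C^{m-1,1}$ for $m\ge1$, and we use the supremum norm for $m=0$. The Besov norm is

$$\|f\|_{B^s_{q,\infty}(\Omega)}=\|f\|_{L^q(\Omega)}+\sup_{t>0}t^{-s}\omega_{\lfloor s\rfloor+1}(f,t)_q,$$

where $\omega_j$ is the modulus of smoothness of order $j$.

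Fix an integer $r>\max\{s+1,\,17m+4\}$. The cardinal B-spline of order $r$ and its tensor product are

$$\beta(t)=\frac1{(r-1)!}\sum_{j=0}^r(-1)^j\binom rj(t-j)_+^{r-1},\qquad \mathcal B(\mathbf x)=\prod_{l=1}^d\beta(x_l).$$

The support of $\beta$ is $[0,r]$. Put $K_j=\{1-r,\dots,2^j-1\}^d$.

**Lemma 4** (DeVore and Popov, 1988, Section 5). *Every $f\in B^s_{q,\infty}(\Omega)$ has an expansion, convergent in $L^q(\Omega)$,*

$$f(\mathbf x)=\sum_{j\ge0}2^{-js}\sum_{\mathbf k\in K_j}a_{j,\mathbf k}\,\mathcal B(2^j\mathbf x-\mathbf k),\qquad \|a_j\|_{\ell^q}\le C2^{jd/q}\|f\|_{B^s_{q,\infty}(\Omega)}.$$

Since the supports have bounded overlap, every coefficient vector $c$ satisfies

$$\Big\|\sum_{\mathbf k\in K_j}c_{\mathbf k}\mathcal B(2^j\cdot-\mathbf k)\Big\|_{W^{m,p}(\Omega)}\le C2^{jm-jd/p}\|c\|_{\ell^p}. \tag{3}$$

We also use the inequalities of Markov and Chebyshev (see DeVore and Lorentz, 1993). If a polynomial $P$ has degree at most $n$ and $|P|\le1$ on $[-1,1]$, then

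$$|P'(x)|\le n^2\quad(|x|\le1),\qquad |P(x)|\le(2|x|)^n\quad(|x|\ge1). \tag{4}$$

On a cube of side $\ell$, the first inequality shows that each partial differentiation increases the supremum norm by a factor of at most $2n^2/\ell$.

**Lemma 5.** *Consider a network on $\Omega$ whose activations belong to $C^m(\mathbb R)$ and whose pre-activations lie in $(-X,X)$. Replace each activation $g$ by $g_n$, where $g_n\to g$ in $W^{m,\infty}([-X,X])$. The resulting functions converge to the original one in $W^{m,\infty}(\Omega)$.*

*Proof.* We argue by induction over the layers. Suppose that a pre-activation $u_n$ converges to $u$ in $W^{m,\infty}$. For large $n$ its range lies in $(-X,X)$. The chain rule gives

$$\|(g_n-g)\circ u_n\|_{W^{m,\infty}}\le C\|g_n-g\|_{W^{m,\infty}([-X,X])}(1+\|u_n\|_{W^{m,\infty}})^m\to0.$$

Also $g\circ u_n\to g\circ u$ in $W^{m,\infty}$, by the chain rule and the uniform continuity of $g,\dots,g^{(m)}$ on $[-X,X]$. ∎

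The next lemma uses the finite-difference argument of Leshno et al. (1993).

**Lemma 6.** *Let $\Phi$ be a polynomial network of width $N$ and depth $L$.*

*(i) Under Condition 1, $\Phi$ is a $W^{m,\infty}(\Omega)$-limit of $\sigma$-networks of width $N$ and depth $L$.*

*(ii) Under the hypothesis of Theorem 2, the same holds with width $CN$ and depth $2L$, provided all neurons of $\Phi$ have degree at most four.*

*Proof.* (i) Consider a neuron of degree $k$. There is an interval on which $\sigma$ is smooth and $\sigma^{(k)}$ does not vanish. By Rolle's theorem the lower derivatives have finitely many zeros there. Choose $a$ in this interval with $\sigma^{(j)}(a)\ne0$ for $1\le j\le k$. As $\varepsilon\to0$,

$$\varepsilon^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\sigma(a+i\varepsilon x)=x^j\int_{[0,1]^j}\sigma^{(j)}\big(a+\varepsilon x(t_1+\dots+t_j)\big)\,d\mathbf t\ \longrightarrow\ \sigma^{(j)}(a)x^j$$

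in $C^m$ on bounded intervals. Thus affine combinations of the $k$ neurons $\sigma(a+i\varepsilon x)$, $1\le i\le k$, approximate every polynomial of degree $k$. Apply Lemma 5.

(ii) A polynomial of degree at most four is computed by two layers of squaring neurons of bounded width. Choose $a$ with $\sigma''(a)\ne0$ and put

$$g_\varepsilon(x)=\frac{\sigma(a+\varepsilon x)+\sigma(a-\varepsilon x)-2\sigma(a)}{\varepsilon^2\sigma''(a)}.$$

We have $g_\varepsilon(0)=g_\varepsilon'(0)=0$. On bounded intervals $g_\varepsilon''\to2$ uniformly, and $g_\varepsilon^{(j)}=O(\varepsilon^{j-2})$ for $3\le j\le m$. Hence $g_\varepsilon\to x^2$ in $C^m$. For $m=0$, the second-order Taylor expansion at $a$ already gives uniform convergence. Apply Lemma 5. ∎

## 4 Construction of Deep Networks for $W^{m,p}$-Approximation

All networks in this section are polynomial networks. We treat two regimes together. In both, $N\ge4$ is an integer and $L\ge2$ is a power of two.

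- **Regime (P).** The degrees of the neurons are unrestricted, and $b=b(N)$ is the largest power of two with $4^b\le N$. Thus $\frac14\log_2N<b\le\frac12\log_2N$.
- **Regime (Q).** All neurons have degree at most four, $b=1$, and we require $N\le2^L$.

Such pairs $(N,L)$ are called *admissible*. Put

$$B=2^b,\qquad T=NL,\qquad M=M(N,L)=N^2L^2b.$$

In both regimes $B^2\le N$, $T\le B^{CL}$ and $M\le T^3$. Every neuron used below has degree at most $B^2$, so it is allowed in either regime.

A network is *small* if it has width $CN$ and depth $CL$. It is *thin* if it has width $CB$ and depth $C\log_BT$. Composing or combining a bounded number of small networks gives a small network.

**Lemma 7.** *(i) A linear combination of $O(\log T)$ thin networks with $O(1)$ common inputs is small.*

*(ii) A small network computes a polynomial of degree at most $B^{CL}\le e^{CT}$.*

*(iii) Every univariate polynomial of degree less than $N^2L$ is computed by a small network.*

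*Proof.* (i) Run groups of $\lfloor N/B\rfloor$ networks in parallel, and run the groups in series. The depth is at most

$$C\log_BT\,\big(1+BN^{-1}\log_2T\big).$$

In (P) this is at most $C(1+\log L)^2$, because $N<B^4$ and $B\le\sqrt N$. In (Q) we have $\log_2T\le2L$ and $N^{-1}\log_2^2T\le C(1+\log L)^2$. In both cases the depth is $O(L)$.

(ii) Each layer multiplies the degree by at most $CN\le B^C$ in (P), and by at most four in (Q).

(iii) Given the powers $x^a$ with $a\le B^t$, two layers produce all powers with $a\le\min\{B^{t+1},N\}$. The first computes $(x^{B^t})^c$ for $c\le B$, at total degree at most $B^2$. The second forms at most $N$ products. Hence $x,\dots,x^N$ are obtained with width $CN$ and depth $C\log_BN\le CL$. In the same way we obtain $x^N,x^{2N},\dots,x^{N^2}$. Write the polynomial as

$$\sum_{l<L}(x^{N^2})^l\sum_{c<N}x^{Nc}\sum_{a<N}\gamma_{l,c,a}x^a$$

and apply Horner's rule in $l$, carrying the powers along. The innermost sums are affine maps, so each of the $L$ steps needs $N+1$ products. ∎

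### 4.1 Approximation of step functions and binary digits

**Lemma 8.** *(i) For $n=B^k$, $k\ge1$, there is a network $H_n$ of width $2B$, depth $k$ and degree at most $n^2$ such that*

$$0\le H_n(x)\le1,\qquad |H_n(x)-\mathbf 1_{x>0}|\le e^{-nx^2}\qquad(|x|\le1).$$

*(ii) For every fixed $A$ there is a thin network $\mathrm{cs}$ of degree at most $T^C$ such that $|\mathrm{cs}(u)|\le1$ and $|\mathrm{cs}(u)-\cos u|\le T^{-A}$ for $|u|\le T^A$.*

*Proof.* (i) Let $P(u)=\sum_{j<B}\binom{2j}j4^{-j}u^j$, a truncation of the series of $(1-u)^{-1/2}$. The coefficients of this series are nonnegative, so

$$1+u+\dots+u^{B-1}\le P(u)^2\le(1-u)^{-1}\qquad(0\le u<1).$$

Therefore $\zeta(x)=xP(1-x^2)$ preserves signs on $[-1,1]$ and satisfies $0\le1-\zeta(x)^2\le(1-x^2)^B$ there. Iterating gives $0\le1-\zeta^{\circ k}(x)^2\le(1-x^2)^n$. Since $\deg\zeta=2B-1\le B^2$, we can take $H_n=(1+\zeta^{\circ k})/2$.

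(ii) Let $n=B^k$ be the least power of $B$ with $n\ge T^{2A}$. Then $4\mid n$. The $k$-fold iterate of the Chebyshev polynomial of degree $B$, evaluated at $u/n$, equals

$$\cos(n\arccos(u/n))=\cos(n\arcsin(u/n)).$$

Since $|\arcsin v-v|\le|v|^3$ on $[-1,1]$, this differs from $\cos u$ by at most $|u|^3/n^2\le T^{-A}$. ∎

A *field* is a function $F(i)=\lfloor i/2^{h_1}\rfloor\bmod2^{h_2}$, which reads a block of consecutive binary digits. On a bounded range, $F(i)=i$ is a field.

**Lemma 9.** *Fix $A$. For every field $F$ there is a small network $\Phi$ of degree at most $T^C$ such that*

$$|\Phi(y)-F(i)|\le e^{-T^A}\qquad\text{whenever } i\in[T^A],\ |y-i|\le\tfrac14.$$

*Proof.* Let $U=T^A$ and $2^h<U$. The number $2^{-h}(y+\frac12)$ has integer part $\lfloor2^{-h}i\rfloor$, and its distance from $\mathbb Z$ is at least $2^{-h-2}$. Hence

$$v=-\sin\big(\pi2^{-h}(y+\tfrac12)\big)$$

is positive exactly when $\mathrm{bit}_h(i)=1$, and $|v|\ge1/(2U)$. Lemma 8(ii) gives a thin network $\tilde v$ with values in $[-1,1]$ and $|\tilde v-v|\le1/(4U)$.

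Let $n$ be the least power of $B$ with $n\ge32U^3$. Then $H_n(\tilde v)$ is thin, has degree at most $T^C$, and is within $e^{-2U}$ of $\mathrm{bit}_h(i)$. The field is a combination of $O(\log T)$ digits, with nonnegative coefficients of sum at most $2U$. Apply Lemma 7(i) and $2Ue^{-2U}\le e^{-U}$. ∎

We call the case $F(i)=i$ *rounding*. We say that $\Phi$ *realizes* $F:[U]\to\mathbb Z$ if

$$|\Phi(y)-F(i)|\le\tfrac14\qquad\text{whenever } i\in[U],\ |y-i|\le\tfrac14.$$

Realizations can be composed. Suppose that $O(1)$ functions with values in $[0,T^C]$ are realized by small networks. Then so is every integer affine combination of them with coefficients of size at most $T^C$: we round each output before combining.

### 4.2 Prefix counts and membership queries

**Proposition 10.** *For every $\xi\in\{0,1\}^{[M]}$, the function $\mathrm{rk}(i)=\sum_{j<i}\xi_j$ on $[M]$ is realized by a small network.*

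*Proof.* We store the string in $P=N^2L$ real numbers, each of which carries $L$ digits in base $B$. Write

$$i=(\mu L+t)b+v,\qquad \mu\in[P],\ t\in[L],\ v\in[b].$$

Since $L$ and $b$ are powers of two, $\mu,t,v$ are fields of $i$. Define the digits

$$a_{\mu,l}=\sum_{j<b}2^j\xi_{(\mu L+l)b+j}\in[B].$$

We will use one bound repeatedly. Suppose that a polynomial of degree less than $n$ has values of size at most $Y$ at the nodes $[n]$. By Lagrange's formula, it and its derivative are bounded on $[-X,X]$ by $Yn^2(X+n)^n$. This is at most $\exp(T^C)$ when $n,X,Y\le T^C$.

*Step 1: an exact formula.* Let $O$ be the polynomial of degree less than $P$ with $O(\mu)=\mathrm{rk}(\mu Lb)$. Let $\varpi$ be the polynomial of degree less than $B(b+1)\le B^2$ with

$$\varpi(a+Bv)=\sum_{j<v}\mathrm{bit}_j(a)\qquad(a\in[B],\ 0\le v\le b).$$

Let $\ell_l(t)=\gamma_l\prod_{j\in[L],\,j\ne l}(t-j)$ be the Lagrange basis for the nodes $[L]$. Set

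$$G(\mu,t,v,\mathbf z)=O(\mu)+\sum_{l<L}\ell_l(t)\Big(\varpi(z_l+Bv)+\sum_{j<l}\varpi(z_j+Bb)\Big).$$

Then $G(\mu,t,v,a_{\mu,0},\dots,a_{\mu,L-1})=\mathrm{rk}(i)$. On the box $[-1,P]\times[-1,L]\times[-1,b]\times[-1,B]^L$, the function $G$ has Lipschitz constant at most $\Lambda=\exp(T^C)$ for the maximum norm. Put $\rho=1/(8\Lambda)$.

*Step 2: storing the digits in an orbit.* Let

$$g(z)=\frac{B2^B}{\rho}\prod_{a\in[B]}(z-a),\qquad I_a=[a-\rho,a+\rho].$$

At the endpoints of $I_a$, the values of $g$ have opposite signs and modulus at least $B$. So $g(I_a)\supset I_{a'}$ for all $a,a'\in[B]$. Choosing preimages backwards from $I_{a_{\mu,L-1}}$, we find $\theta_\mu$ such that

$$g^{\circ l}(\theta_\mu)\in I_{a_{\mu,l}}\qquad(l\in[L]).$$

Let $\Theta$ be the polynomial of degree less than $P$ with $\Theta(\mu)=\theta_\mu$. Let $\Lambda_1=\exp(T^C)$ bound the Lipschitz constants of $\Theta$ on $[-1,P]$ and of $g$ on $[-1,B]$.

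*Step 3: accuracy.* We have $\rho\Lambda_1^{-L}\ge\exp(-T^C)$. Given $|y-i|\le\frac14$, Lemma 9 therefore provides $\tilde\mu,\tilde t,\tilde v$ within $\rho\Lambda_1^{-L}$ of $\mu,t,v$. Put $z_0=\Theta(\tilde\mu)$ and $z_{l+1}=g(z_l)$. By induction on $l\in[L]$,

$$|z_l-g^{\circ l}(\theta_\mu)|\le\rho\Lambda_1^{l+1-L}\le\rho,\qquad z_l\in[-1,B].$$

Thus $|z_l-a_{\mu,l}|\le2\rho$, and

$$|G(\tilde\mu,\tilde t,\tilde v,\mathbf z)-\mathrm{rk}(i)|\le2\rho\Lambda=\tfrac14.$$

*Step 4: size.* The polynomials $O$ and $\Theta$ are small by Lemma 7(iii). Starting from $S_0=Z_0=0$ and $\Pi_0=1$, update

$$\begin{aligned}
z_{l+1}&=g(z_l),&S_{l+1}&=S_l+\varpi(z_l+Bb),\\
\Pi_{l+1}&=(\tilde t-l)\Pi_l,&Z_{l+1}&=(\tilde t-l)Z_l+\gamma_l\Pi_l\big(S_l+\varpi(z_l+B\tilde v)\big).
\end{aligned}$$

Then $G(\tilde\mu,\tilde t,\tilde v,\mathbf z)=O(\tilde\mu)+Z_L$. Only a bounded number of values is carried between steps. Each of the $L$ steps has bounded depth and width $CB^2\le CN$. ∎

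The next proposition allows a range much larger than $M$ when the set is sparse. This is what the case $q<p$ requires.

**Proposition 11.** *Fix a power of two $D\ge2$. If $\emptyset\ne E\subset[U]$ and $|E|^{1-1/D}U^{1/D}\le M$, then $\mathbf 1_E:[U]\to\{0,1\}$ is realized by a small network.*

*Proof.* Note that $U\le M^D\le T^C$. Let $K=|E|$, and let $R$ be the least power of two with $R\ge(U/K)^{1/D}$. Then $KR\le2M$. For $1\le l\le D$ put

$$i_l=\lfloor i/R^{D-l}\rfloor,\qquad E_l=\{i_l:i\in E\}.$$

We have $i_1<KR$, $i_D=i$ and $|E_l|\le K$. Let $\nu_l:E_l\to[\,|E_l|\,]$ be the increasing bijection.

We define $D$ bit strings of length $(K+1)R+1\le5M$. The string $\xi^{(1)}$ is the indicator of $E_1$. The string $\xi^{(l+1)}$ has its ones at the positions

$$R\nu_l(e)+c,\qquad\text{where } e\in E_l,\ c\in[R],\ Re+c\in E_{l+1}.$$

Let $\mathrm{rk}_l$ be the prefix count of $\xi^{(l)}$. By Proposition 10 with $4L$ in place of $L$, it is realized by a small network. Define the addresses

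$$a_1=i_1,\qquad a_{l+1}=R\,\mathrm{rk}_l(a_l)+(i_{l+1}\bmod R).$$

They lie in $[(K+1)R]$ for every $i\in[U]$.

The map $Re+c\mapsto R\nu_l(e)+c$ is strictly increasing on $RE_l+[R]$, and this set contains $E_{l+1}$. Induction on $l$ now gives two facts whenever $i_l\in E_l$:

- $\xi^{(l)}_{a_l}=1$ and $\mathrm{rk}_l(a_l)=\nu_l(i_l)$;
- if $l<D$, then $\xi^{(l+1)}_{a_{l+1}}=1$ if and only if $i_{l+1}\in E_{l+1}$.

Hence $i\in E$ if and only if all $D$ bits $\xi^{(l)}_{a_l}$ equal one. Equivalently,

$$\mathbf 1_E(i)=\mathrm{bit}_{\log_2D}\Big(\sum_{l=1}^D\big(\mathrm{rk}_l(a_l+1)-\mathrm{rk}_l(a_l)\big)\Big).$$

This formula uses a bounded number of fields, prefix counts and integer affine combinations. ∎

### 4.3 Approximation of sums of B-splines

Let $\psi(u)=\beta(8ru+r/2)$ and $\Psi(\mathbf u)=\prod_l\psi(u_l)$. The support of $\Psi$ is $[-\frac1{16},\frac1{16}]^d$. For a nonempty set $E\subset[V]^d$ define

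$$S_E(\mathbf y)=\sum_{\mathbf i\in E}\Psi(\mathbf y-\mathbf i),\qquad \kappa(E)=|E|^{1-1/D}V^{d/D},\qquad Y=[-\tfrac12,V-\tfrac12]^d.$$

For $\mathbf i\in[V]^d$, let $Q_{\mathbf i}=\mathbf i+[-\frac14,\frac14]^d$ and $Q'_{\mathbf i}=\mathbf i+[-\frac18,\frac18]^d$.

**Proposition 12.** *Fix $A$ and a power of two $D\ge2$. If $\kappa(E)\le M$, there is a small network $\Phi$ with $\|\Phi-S_E\|_{W^{m,\infty}(Y)}\le CT^{-A}$.*

*Proof.* The hypothesis gives $V\le T^C$. Put $\eta=e^{-T^2}$.

*Step 1: one B-spline.* Write $\psi(u)=\sum_{j=0}^rc_j(u-t_j)_+^{r-1}$, where $|t_j|\le\frac1{16}$. Let $n$ be the least power of $B$ with $n\ge\max\{T^A,256T^2\}$, and set

$$\tilde\psi(u)=\sum_jc_j(u-t_j)^{r-1}H_n(u-t_j),\qquad \tilde\Psi(\mathbf u)=\prod_l\tilde\psi(u_l).$$

The network $\tilde\Psi$ is small and has degree at most $T^C$.

Consider the $C^m$ function $v^{r-1}(H_n(v)-\mathbf 1_{v>0})$ on $[-1,1]$. For $|v|\le n^{-1/4}$, Leibniz's rule and (4) bound its derivatives up to order $m$ by

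$$Cn^{4m}n^{-(r-1-m)/4}\le C/n,$$

because $r\ge17m+5$. On each of the two intervals $n^{-1/4}\le|v|\le1$, the factor $H_n-\mathbf 1_{v>0}$ is a polynomial bounded by $e^{-\sqrt n}$. There (4) gives the bound $Cn^{4m}e^{-\sqrt n}\le C/n$. Consequently

$$\|\tilde\Psi-\Psi\|_{W^{m,\infty}([-1/2,1/2]^d)}\le CT^{-A}. \tag{5}$$

If $\frac18\le|u|\le\frac12$, then $\psi(u)=0$ and $|u-t_j|\ge\frac1{16}$ for all $j$. Lemma 8(i) then gives

$$|\tilde\Psi(\mathbf u)|\le C\eta\qquad\text{for }\tfrac18\le\|\mathbf u\|_\infty\le\tfrac12. \tag{6}$$

*Step 2: the cubes $Q_{\mathbf i}$.* Coordinatewise rounding gives a small network $\mathbf R$ with $\|\mathbf R(\mathbf y)-\mathbf i\|_\infty\le\eta$ on $Q_{\mathbf i}$. Identify $\mathbf i$ with the integer $\sum_lV^{l-1}i_l\in[V^d]$, which rounding lets us compute to within $\frac14$. Apply Proposition 11 and round its output. This gives a small network $e$ with $|e-\mathbf 1_E(\mathbf i)|\le\eta$ on $Q_{\mathbf i}$. Put

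$$F(\mathbf y)=e(\mathbf y)\,\tilde\Psi(\mathbf y-\mathbf R(\mathbf y)).$$

By (4) and (5), $\tilde\Psi$ has Lipschitz constant at most $T^C$ on $[-\frac12,\frac12]^d$. Hence

$$|F(\mathbf y)-\mathbf 1_E(\mathbf i)\tilde\Psi(\mathbf y-\mathbf i)|\le T^C\eta\qquad(\mathbf y\in Q_{\mathbf i}). \tag{7}$$

*Step 3: the gaps between the cubes.* By (7), $|F|\le C$ on $Q_{\mathbf 0}$. For $\mathbf y\in Y$, apply the second inequality in (4) to $t\mapsto F(t\mathbf y/(4V))$. We obtain

$$|F|\le\Gamma:=C(8V)^{\deg F}\quad\text{on }Y,$$

where we take $\Gamma\ge1$. By Lemma 7(ii), $\log\Gamma\le B^{CL}$.

Let $n'$ be the least power of $B$ with $n'\ge64(T^2+\log\Gamma)$. Then $n'\le B^{CL}$, so $H_{n'}$ is small. Choose $\mathrm{cs}$ with error at most $\frac1{12}$ on $[-2\pi V,2\pi V]$, and define

$$\chi(\mathbf y)=\prod_{l=1}^dH_{n'}\Big(\tfrac12\big(\mathrm{cs}(2\pi y_l)-\tfrac13\big)\Big).$$

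The argument of $H_{n'}$ lies in $[-1,1]$. It is at least $\frac18$ if $\operatorname{dist}(y_l,\mathbb Z)\le\frac18$, and at most $-\frac18$ if $\operatorname{dist}(y_l,\mathbb Z)\ge\frac14$. Thus

$$0\le\chi\le1\ \text{ on }Y,\qquad \chi\ge1-d\eta\ \text{ on each }Q'_{\mathbf i},\qquad \chi\le\eta/\Gamma\ \text{ on }Y\setminus\textstyle\bigcup_{\mathbf i}Q_{\mathbf i}.$$

Together with (6) and (7), this shows that the small network $\Phi=\chi F$ satisfies

$$|\Phi-\mathbf 1_E(\mathbf i)\tilde\Psi(\cdot-\mathbf i)|\le T^C\eta\ \text{ on }Q'_{\mathbf i},\qquad |\Phi|\le T^C\eta\ \text{ on }Y\setminus\textstyle\bigcup_{\mathbf i}Q'_{\mathbf i}. \tag{8}$$

*Step 4: derivatives.* The functions bounded in (8) are polynomials of degree at most $e^{CT}$. The closures of the sets in (8) are unions of cubes of side $\frac18$. Markov's inequality on each such cube bounds their derivatives up to order $m$ by $e^{CT-T^2}\le CT^{-A}$. Finally, $S_E$ equals $\mathbf 1_E(\mathbf i)\Psi(\cdot-\mathbf i)$ on $Q'_{\mathbf i}$ and vanishes outside these cubes. The claim follows from (5). ∎

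### 4.4 Super-convergence rate in $W^{m,p}$

**Theorem 13.** *Assume (2), and let $(N,L)$ be admissible in either regime. For every $f\in B^s_{q,\infty}(\Omega)$ there is a small network $\Phi$ with*

$$\|f-\Phi\|_{W^{m,p}(\Omega)}\le C\|f\|_{B^s_{q,\infty}(\Omega)}M^{-(s-m)/d}.$$

*Proof.* Put $\alpha=s-m$. Decreasing $q$ enlarges the Besov space, so we may assume $q<\infty$ and $q\le p$ while preserving (2). After scaling $f$, the coefficients in Lemma 4 satisfy $\|a_j\|_{\ell^q}\le2^{jd/q}$. By (2) and (3), the expansion converges in $W^{m,p}(\Omega)$.

Let $\vartheta=1-q/p$. Condition (2) says that $d\vartheta/q<\alpha$. We can therefore fix $\gamma>d/q$ with $\gamma\vartheta<\alpha$. We then fix a power of two $D\ge2$ such that

$$\gamma q'>d,\qquad\text{where } q'=q(1-1/D).$$

*Step 1: quantization.* Define $J$ by $2^{Jd}\le M<2^{(J+1)d}$, and put

$$\tau_j=\begin{cases}2^{(\alpha+1)(j-J)},&j\le J,\\ 2^{\gamma(j-J)},&j>J,\end{cases}\qquad \hat a_{j,\mathbf k}=\operatorname{sgn}(a_{j,\mathbf k})\,\tau_j\big\lfloor|a_{j,\mathbf k}|/\tau_j\big\rfloor.$$

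Each coefficient changes by at most $\min\{\tau_j,|a_{j,\mathbf k}|\}$. For $j\le J$ we use $\|a_j-\hat a_j\|_{\ell^p}\le C2^{jd/p}\tau_j$. For $j>J$ we use

$$\|a_j-\hat a_j\|_{\ell^p}\le\tau_j^\vartheta\|a_j\|_{\ell^q}^{q/p}\le2^{jd/p}\tau_j^\vartheta.$$

Let $\hat f$ be the function with coefficients $\hat a_{j,\mathbf k}$. By (3),

$$\|f-\hat f\|_{W^{m,p}(\Omega)}\le C\sum_{j\le J}2^{-j\alpha}\tau_j+C\sum_{j>J}2^{-j\alpha}\tau_j^\vartheta\le C2^{-J\alpha}\le CM^{-\alpha/d}. \tag{9}$$

*Step 2: splitting into binary digits.* Each $\mathbf k\in K_j$ can be written uniquely as $8r\mathbf i-\mathbf c$, with $\mathbf c\in\{r,\dots,9r-1\}^d$ and $\mathbf i\in[V_j]^d$, where $V_j=2^j+3$. Then

$$\mathcal B(2^j\mathbf x-\mathbf k)=\Psi(\mathbf y_{j,\mathbf c}(\mathbf x)-\mathbf i),\qquad \mathbf y_{j,\mathbf c}(\mathbf x)=\frac{2^j\mathbf x+\mathbf c-\frac r2(1,\dots,1)}{8r}\in[0,V_j-1]^d.$$

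Fix $j$, $\mathbf c$, a sign and $h\ge0$. Let $E\subset[V_j]^d$ be the set of $\mathbf i$ for which $\mathbf k=8r\mathbf i-\mathbf c$ lies in $K_j$, the coefficient $a_{j,\mathbf k}$ has that sign, and $\mathrm{bit}_h(\lfloor|a_{j,\mathbf k}|/\tau_j\rfloor)=1$. Summing over all choices for which $E$ is nonempty gives

$$\hat f=\sum_E\pm2^{-js}2^h\tau_j\;S_E\circ\mathbf y_{j,\mathbf c}. \tag{10}$$

If $E$ is nonempty, then $2^h\tau_j\le2^{jd/q}$. Since $\gamma>d/q$, this forces $j,h\le C\log T$. So (10) has $O(\log^2T)$ terms. Its coefficients and the slopes of the maps $\mathbf y_{j,\mathbf c}$ are at most $T^C$.

*Step 3: total cost.* Every coefficient indexed by $E$ has modulus at least $2^h\tau_j$. Hence $|E|\le C2^{jd}\min\{1,(2^h\tau_j)^{-q}\}$, and

$$w_E:=\Big(\frac{\kappa(E)}M\Big)^{1/2}\le C2^{(j-J)d/2}\min\{1,(2^h\tau_j)^{-q'/2}\}.$$

Summing first over $h$, $\mathbf c$ and the sign, we obtain

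$$\sum_Ew_E\le C\sum_{j\le J}(1+J-j)2^{(j-J)d/2}+C\sum_{j>J}2^{(j-J)(d-\gamma q')/2}\le C. \tag{11}$$

*Step 4: assembling the network.* We assign a pair $(N_E,L_E)$ to each term of (10).

If $N\ge L$, take $N_E=\lceil w_EN+2\sqrt N\rceil$ and $L_E=C_0L$, where $C_0\ge2$ is a fixed power of two. Since $4\le N_E\le CN$, the pair is admissible when $C_0$ is large enough. Moreover $b(N_E)\ge b(N)/4$. By (11),

$$\sum_EN_E\le CN+C\sqrt N\log^2N\le CN.$$

If $N<L$, take $N_E=N$, and let $L_E$ be the least power of two with $L_E\ge w_EL+2\sqrt L$. The pair is admissible because $\log_2N\le2\sqrt L$. By (11),

$$\sum_EL_E\le CL+C\sqrt L\log^2L\le CL.$$

In both cases $\kappa(E)\le M(N_E,L_E)$ and $N_EL_E\ge\sqrt T$. Proposition 12 gives a network of width $CN_E$ and depth $CL_E$ that approximates $S_E$ within $CT^{-A/2}$ in $W^{m,\infty}$.

Insert these networks into (10), in parallel if $N\ge L$ and in series if $N<L$. The result $\Phi$ is small, and

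$$\|\hat f-\Phi\|_{W^{m,\infty}(\Omega)}\le CT^{C_1-A/2},$$

where $C_1$ comes from Step 2 and does not depend on $A$. Choose $A\ge2C_1+6\alpha/d$. Since $M\le T^3$, the last bound is at most $CM^{-\alpha/d}$. Together with (9), this proves the theorem. ∎

*Proof of Theorem 2, and of Theorem 1 under Condition 1.* Replace $N$ by $2N$, and replace $L$ by the least power of two that is at least $2L$. The new pair is admissible in (P). It is admissible in (Q) if the original pair satisfies $L\ge\log_2N$. For Theorem 1, apply Theorem 13 in (P) and then Lemma 6(i). For Theorem 2, apply Theorem 13 in (Q) and then Lemma 6(ii). ∎

## 5 Approximation Results for $\mathrm{ReLU}^k$

We keep the parameters $b,B,T,M$ of regime (P). The words *small* and *thin* now refer to $\mathrm{ReLU}^k$ networks, and we enlarge $r$ so that $r>\max\{k,2\}$.

We have $x_+^k+(-1)^k(-x)_+^k=x^k$, and the translates of $x^k$ span the polynomials of degree at most $k$. So the identity takes one layer of bounded width, and Lemma 7(i) remains valid. For $k\ge2$ products are exact as well. Since $x_+^{r-1}=x^{r-1-k}x_+^k$, the function $\Psi$ is then computed exactly at bounded size.

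We use the following case of Shen et al. (2022, Theorem 1.1).

**Lemma 14.** *Every 1-Lipschitz function on $[0,1]$ is approximated uniformly within $131\,(N^2L^2\log_3(N+2))^{-1}$ by a ReLU network of width $81(N+2)$ and depth $11L+20$.*

**Proposition 15.** *Proposition 12 and Theorem 13 hold for $\mathrm{ReLU}^k$ networks if $k\ge2$, or if $k=1$ and $m\le1$.*

*Proof.* The proof of Theorem 13 uses networks only through Proposition 12 and through parallel and serial sums. It therefore suffices to prove Proposition 12.

*Step 1: digits and membership for ReLU.* Let $Z(u)=\operatorname{dist}(u,\mathbb Z)$ and $\mathrm{cl}(u)=u_+-(u-1)_+$. We have $Z(Bv)=Z(BZ(v))$, and $v\mapsto Z(Bv)$ has $B$ affine pieces on $[0,\frac12]$. For $|u|\le B^n/2$, start from $Z(u/B^n)=|u|/B^n$ and iterate $n$ times. This shows that $Z$ is computed on $[-T^C,T^C]$ by a thin ReLU network.

The margin estimate in the proof of Lemma 9 gives, for $|y-i|\le\frac14$,

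$$\mathrm{bit}_h(i)=\mathrm{cl}\Big(2^{h+3}\Big[Z\big(2^{-h-1}(y+\tfrac12)-\tfrac14\big)-\tfrac14\Big]\Big). \tag{12}$$

Hence small ReLU networks compute fields exactly on these intervals. The right side of (12) is 4-Lipschitz, so the rounding network has Lipschitz constant at most $T^C$.

The piecewise linear interpolant of $i/M\mapsto\mathrm{rk}(i)/M$ is 1-Lipschitz. By Lemma 14, with $L$ multiplied by a constant, a small network approximates it within $1/(4M)$. Preceding this network by exact rounding proves Proposition 10 for ReLU. The proof of Proposition 11 uses only fields, prefix counts and affine combinations, so it applies unchanged.

*Step 2: an exact formula.* We now have small ReLU networks $\mathbf R$ and $e$ that equal $\mathbf i$ and $\mathbf 1_E(\mathbf i)$ on $Q_{\mathbf i}$. Put

$$\chi(\mathbf y)=\min_l\mathrm{cl}(2-8Z(y_l)),\qquad w=\min\{\chi,\mathrm{cl}(e)\}.$$

Then $w=\mathbf 1_E(\mathbf i)\chi$ on $Q_{\mathbf i}$, and $w=0$ elsewhere in $Y$. In particular, $w$ has bounded Lipschitz constant. We have

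$$S_E(\mathbf y)=w(\mathbf y)\,\Psi(\mathbf y-\mathbf R(\mathbf y))\qquad(\mathbf y\in Y). \tag{13}$$

This identity uses only three properties: $\mathbf R=\mathbf i$ on $Q_{\mathbf i}$, $w=\mathbf 1_E(\mathbf i)$ on $Q'_{\mathbf i}$, and $w=0$ outside $\bigcup Q_{\mathbf i}$.

*Step 3: the case $k\ge2$.* As $\varepsilon\to0$, the function $(k!\,\varepsilon^{k-1})^{-1}\Delta_\varepsilon^{k-1}x_+^k$ tends uniformly to $x_+$. So any ReLU network can be approximated within $\frac14$ on $Y$ by a $\mathrm{ReLU}^k$ network of the same depth and $k$ times the width.

With $\varepsilon=1/(2k)$, the function $(k!\,\varepsilon^k)^{-1}\Delta_\varepsilon^k(x-\frac34)_+^k$ equals $0$ for $x\le\frac14$ and $1$ for $x\ge\frac34$. Composing with it gives a $\mathrm{ReLU}^k$ network that agrees with the ReLU network at every point of $Y$ where the latter is $0$ or $1$.

Apply this conversion to $w$ and to each thin network (12), and rebuild $\mathbf R$ by Lemma 7(i). The three properties are preserved. Hence (13) represents $S_E$ exactly by a small network.

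*Step 4: the case $k=1$, $m\le1$.* The piecewise linear interpolant of $x^2$ on $[0,1]$ with mesh $2^{-n}$ is

$$x-\sum_{h<n}2^{-2h-1}Z(2^hx)$$

(Yarotsky, 2017). Its $W^{1,\infty}$ error is at most $2^{-n}$, and it is small for $n=O(\log T)$ by Lemma 7(i). After composition with $x_+$ and rescaling, it approximates $x_+^2$ within $C2^{-n}$ in $W^{1,\infty}$ on any fixed interval.

The function $G(w,\mathbf u)=w\Psi(\mathbf u)$ is a fixed $\mathrm{ReLU}^2$ network. Replace each of its neurons by this approximation. Since $x_+^2$ has a Lipschitz derivative, the chain rule, applied layer by layer, gives a small ReLU network $\tilde G$ with

$$\|\tilde G-G\|_{W^{1,\infty}([-1,1]^{d+1})}\le C2^{-n}.$$

Clip the coordinates of $\mathbf y-\mathbf R(\mathbf y)$ to $[-1,1]$, which does not affect (13). The arguments of $G$ in (13) are then $T^C$-Lipschitz, with values in $[-1,1]^{d+1}$. Using $\tilde G$ in place of $G$ gives $W^{1,\infty}$ error at most $T^C2^{-n}$. A suitable $n=O(\log T)$ makes this at most $T^{-A}$. ∎

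*Proof of Theorem 1 under Conditions 2 and 3.* Under Condition 3 we have $\mathrm{ReLU}^k\in C^m$, and $k=1$ occurs only if $m=0$. Apply Proposition 15, replace every neuron by the same emulating network, and use Lemma 5.

Under Condition 2, translate so that $a=0$. Write $P_-=\sum_jp_jx^j$ and $P_+-P_-=\sum_{j\ge1}c_jx^j$. For $|x|\le X$ and $0<t<\delta/X$,

$$\sigma(tx)=p_0+\sum_{j\ge1}t^j\,(p_jx^j+c_jx_+^j).$$

Interpolation in $t$ expresses each $p_jx^j+c_jx_+^j$ on $[-X,X]$ by one layer, whose width does not depend on $X$. The same argument at a point beside the knot yields $x$. It also yields $x^2$ if one of $P_\pm$ has degree at least two.

If $x^2$ is available, choose $j$ with $c_j\ne0$. Then $x_+^{j+1}=x\cdot x_+^j$ is computed exactly on $[-X,X]$ at fixed size. Otherwise $c_1\ne0$ and $m\le1$, and ReLU is computed exactly. In either case Proposition 15 gives the result. ∎

## 6 Optimality of the Rates

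We count sign patterns as in Bartlett et al. (2019). Related reductions from integral norms appear in Achour et al. (2022) and Siegel (2023). Finite differences let us avoid differentiating the network.

We use Warren's bound in the form of Goldberg and Jerrum (1995, Corollary 2.1). If $K\ge W$, then $K$ polynomials of degree at most $\mathcal D$ in $W$ real variables produce at most $(8e\mathcal DK/W)^W$ sign vectors in $\{-1,0,1\}^K$.

*Proof of Theorem 3.*

*Step 1: accurate approximation forces many sign vectors.* Choose $\varphi\in C_c^\infty((0,1)^d)$ equal to $x_1^m/m!$ on $[\frac14,\frac34]^d$. For an integer $V\ge1$, put $n=V^d$ and

$$f_{\epsilon}(\mathbf x)=c_0V^{-s}\sum_{\mathbf k\in[V]^d}\epsilon_{\mathbf k}\,\varphi(V\mathbf x-\mathbf k),\qquad \epsilon\in\{\pm1\}^n.$$

The derivatives of $f_\epsilon$ of order $j$ are $O(c_0V^{j-s})$. So, for a small constant $c_0$, all $f_\epsilon$ lie in the stated unit balls.

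Let $\tau=1/(4m+4)$ and $Q=[\frac14,\frac12]^d$. For $\mathbf u\in Q$ define

$$\lambda_{\mathbf k,\mathbf u}(g)=(V/\tau)^m\,\Delta^m_{\tau/V}\,g\big((\mathbf k+\mathbf u)/V\big),$$

with differences taken in the first variable. This is an average of $\partial_1^mg$ along a segment inside the $\mathbf k$-th cell. Therefore

$$\lambda_{\mathbf k,\mathbf u}(f_\epsilon)=c_0V^{m-s}\epsilon_{\mathbf k},\qquad \frac1n\sum_{\mathbf k}\int_Q|\lambda_{\mathbf k,\mathbf u}(g)|\,d\mathbf u\le\|\partial_1^mg\|_{L^1(\Omega)}.$$

Suppose that every $f_\epsilon$ has a network $\phi_\epsilon$ with

$$\|f_\epsilon-\phi_\epsilon\|_{W^{m,1}(\Omega)}\le\tfrac18|Q|\,c_0V^{m-s}. \tag{14}$$

For uniformly random $\epsilon$, $\mathbf k$ and $\mathbf u$, the sign of $\lambda_{\mathbf k,\mathbf u}(\phi_\epsilon)$ then differs from $\epsilon_{\mathbf k}$ with probability at most $\frac18$. Fix a $\mathbf u$ for which this remains true. For at least half of the $\epsilon$, at most $n/4$ signs are wrong.

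By Hoeffding's inequality, a given sign vector is within Hamming distance $n/4$ of at most $2^ne^{-n/8}$ vectors $\epsilon$. So the number $\Pi$ of sign vectors of $(\lambda_{\mathbf k,\mathbf u}(\phi))_{\mathbf k}$, as $\phi$ ranges over all networks, satisfies

$$\Pi\ge\tfrac12e^{n/8}. \tag{15}$$

*Step 2: counting.* Each of the at most $L+1$ possible depths is described by $W=CN^2L$ parameters. The factor $L+1\le2^W$ is absorbed in the constants below. We may assume $n\ge W$.

Fix an input point and the piece of $\sigma$ used by each neuron. The outputs of a layer are then rational functions of the parameters with a common denominator. If their degrees are at most $\mathcal D_l$, then $\mathcal D_{l+1}\le CN(\mathcal D_l+1)$. For polynomial pieces the factor $N$ is absent, and for affine pieces $\mathcal D_{l+1}\le\mathcal D_l+1$.

The sign of a quotient is the sign of its numerator times its denominator. So comparisons of pre-activations with breakpoints, and the signs of $\lambda_{\mathbf k,\mathbf u}(\phi)$, are decided by polynomials of degree at most

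$$\mathcal D=(CN)^L,\qquad \mathcal D=C^L,\qquad \mathcal D=CL$$

for rational, polynomial and affine pieces respectively. We combine (15) with three counts. Each time we use that $x\le C\log(Kx)$, with $K\ge2$, implies $x\le C'\log K$.

- If $\sigma$ has one piece, then $\Pi\le(C\mathcal Dn/W)^W$, so $n\le CW\log\mathcal D$. This is $CN^2L^2\log N$ for rational $\sigma$ and $CN^2L^2$ for polynomial $\sigma$.
- If $\sigma$ has several pieces, partition the parameter space one layer at a time. Each cell is refined by the signs of at most $CNn$ polynomials. Thus $\Pi\le(C\mathcal DNn/W)^{W(L+1)}$, so $n\le CWL\log(\mathcal DNL)$. This is $CN^2L^2\log(NL)$ for affine pieces and $CN^2L^3\log N$ for rational pieces.
- Alternatively, list the polynomials for all choices of pieces at once. There are at most $nC^{NL}$ of them. Thus $\Pi\le(C^{NL}\mathcal Dn/W)^W$, so $n\le CN^3L^2$.

Finally, if $\sigma$ is a polynomial of degree $k$, all networks lie in a linear space of dimension at most $(k^L+1)^d$. Taking coordinates in this space as the parameters, the first count gives $n\le Ck^{dL}$.

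In every case, (14) implies $n\le C\mathcal V$. Take the least $V$ with $V^d>C\mathcal V$. Then, for some $\epsilon$, no network satisfies (14), and $V^{m-s}\ge c\,\mathcal V^{-(s-m)/d}$. ∎

## 7 Conclusion

Super-convergence in Sobolev norms follows from the behavior of the activation on an arbitrarily short interval. Curvature gives the rate $(N^2L^2)^{-(s-m)/d}$ once $L\ge\log_2N$. A smooth non-polynomial piece, or a knot as in Condition 2, gives $(N^2L^2\log N)^{-(s-m)/d}$. These rates are exact for polynomial and for non-polynomial rational activations respectively.

Two limitations remain. First, as in Yang and He (2025), we do not bound the weights, and the results concern exact real arithmetic. Second, we do not prove optimality for each individual activation. For Tanh and Sigmoid, the bounds of Karpinski and Macintyre (1997) leave a polynomial gap. For piecewise rational activations, Theorem 3 can leave a gap when width and depth grow together.

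## Appendix A. The Hypotheses of Yang and He Imply Condition 3

Their hypothesis (b) contains Condition 3 with $k=m+1$.

Their hypothesis (a) concerns $\sigma\in W^{m,\infty}_{\rm loc}(\mathbb R)$ that is smooth and non-affine on some interval. It requires that $\varrho=\sigma$ or $\varrho(x)=(\sigma(x)-\sigma(0))/x$ satisfy, after an affine normalization,

$$\big|(\varrho-\mathbf 1_{(0,\infty)})^{(j)}(x)\big|\le C|x|^{-j-1}\qquad(x\ne0,\ 0\le j\le m).$$

Following their argument, take $k=m+2$. By Leibniz's rule, the $j$-th derivative of $x^k\varrho(Kx)-x_+^k$ is bounded by $CK^{-1}|x|^{k-j-1}$ for $j\le m$. Hence $x^k\varrho(Kx)\to x_+^k$ in $W^{m,\infty}$ on bounded intervals as $K\to\infty$.

For each $K$, the function $x^k\varrho(Kx)$ is a polynomial of degree at most $k+1$ in $x$ and $\sigma(Kx)$. It is therefore computed by one $\sigma$-neuron and a fixed number of squaring neurons. These squares can be replaced by $\sigma$-neurons as in Lemma 6(ii), and the induction in Lemma 5 gives convergence in $W^{m,\infty}$. Thus Condition 3 holds.
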